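\documentclass{article}
\usepackage[a4paper, total={6.2in, 9in}]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\vn}[1]{\|#1\|_{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Why 1/Age: Optimal Replay For Off-Policy Linear Critics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replaying experience with probability proportional to 1/age improves off-policy actor-critic methods in experiments. We prove that this law is essentially the only optimal one for a linear critic trained by plain temporal-difference steps. Under Bellman completeness, at any fixed horizon $H$, its cumulative squared Bellman error over $N$ episodes is $\tilde O(\sqrt N)$. This holds for arbitrary adaptive behavior policies, without coverage or mixing. Conversely, on one two-dimensional problem, the best worst-case error over all nonincreasing age weights and constant step sizes is $\sqrt N(\log N)^{\Theta(H)}$. Reaching the exponent $1/2$ forces the weight of age $N^\beta$ to be $N^{-\beta+o(1)}$ for every $\beta\in(1/2,1)$. Uniform replay has error $\Omega(N^{2/3})$, and short buffers let the error grow by a power of $N$ at each step of bootstrapping.
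\end{abstract}

\section{Introduction}
An off-policy actor-critic algorithm stores its transitions in a replay buffer and trains its critic on samples from that buffer \citep{lin1992,haarnoja2018}. The behavior policy keeps changing, so the age of a sample matters. \citet{wang2019} improved performance by Emphasizing Recent Experience (ERE). \citet{fan2021} showed that ERE is close to weighting each sample by 1/age. They bounded the policy evaluation error by a Bellman error, a policy mismatch bias and a sampling variance, and argued that 1/age improves on uniform replay in the last two terms.

Their analysis takes the Bellman error as given, although the replay law determines what the critic learns. It also leaves open what is special about 1/age. Training only on the newest sample uses every sample exactly once and is as recent as possible, so it looks even better by the same criteria. We therefore ask which replay laws make the Bellman error small when the behavior may change arbitrarily.

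We answer this question for linear critics in finite-horizon problems. Theorem~\ref{thm:main} shows that 1/age replay, and a version of ERE, have cumulative squared Bellman error $\tilde O(\sqrt N)$ on trajectories that the critic has not yet trained on. It covers policy evaluation, Q-learning, soft Q-learning and separately parameterized actors. It yields a policy evaluation bound with no mismatch term (Corollary~\ref{cor:eval}). Theorem~\ref{thm:lower} shows that the 1/age shape is necessary for this rate. Table~\ref{tbl} summarizes the comparison.

\begin{table}[ht]
\centering
\begin{tabular}{l|l}
\hline\hline
\textbf{Weight of age $j$} & \textbf{Worst-case error, best constant step size}\\ \hline
$j^{-\alpha}$, $0\le\alpha<1$ & $\Omega(N^{(2-\alpha)/(3-\alpha)})$\\
$1/j$ & $\sqrt N(\log N)^{\Theta(H)}$\\
$j^{-\alpha}$, $\alpha>1$, or no replay & $\Omega(N^{1-\gamma})$ for any $\gamma>0$, once $H$ is large\\
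any nonincreasing weights & $\Omega(\sqrt N(\log N)^{(H-1)/4})$\\
\hline\hline
\end{tabular}
\caption{Cumulative squared Bellman error on the problem of section~\ref{sec:necessity}, for fixed $H\ge2$.}
\label{tbl}
\end{table}

The reason is bootstrapping. The critic at step $h$ regresses on the critic at step $h+1$, which is itself moving. If the replay law neglects some range of ages, a behavior that drifts on that time scale can rotate one critic many times at little cost, and the preceding critic resonates with the rotation. The 1/age law gives about equal mass to every age range $[m,2m]$. We show that this controls the \emph{square variation} of the critic's path, and that square variation is all the preceding critic needs in order to track it.

The upper bound uses no importance weights, target networks, projections or matrix inversions. Its logarithmic factor is exponential in $H$, and we prove that this is unavoidable for the algorithms considered. Optimality refers to the choice of replay law for this first-order update, in the worst case over behaviors. We do not treat nonlinear critics, or a discounted critic that bootstraps from itself.

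\section{Preliminaries}
\subsection{Reinforcement learning with a linear critic}
Consider an episodic Markov Decision Process (MDP) with horizon $H$ and arbitrary state and action spaces. At step $h$, the pair $(s_h,a_h)$ determines the law of the reward $r_h$ and the next state $s_{h+1}$. A policy $\pi$ has Q functions $Q_h^\pi$, and expected return $J(\pi)$ from the initial distribution $\rho_0$.

In episode $t$, the critic is $Q_h^t(s,a)=\ip{\phi_h(s,a)}{w_h^t}$ with $w_h^t\in\R^d$ and $w_{H+1}^t=0$. The actor may have its own parameter $\theta^t\in\R^{d_0}$, and $d_0=0$ is allowed. Put $v_h^t=(w_{h+1}^t,\theta^t)$. A \emph{backup} $V_{h+1}(s;v)$ assigns a value to the next state, with $V_{H+1}=0$. The main examples are
\begin{equation}\label{eq:backups}
\E_{a\sim\pi(\cdot|s)}Q_{h+1}(s,a),\qquad \max_aQ_{h+1}(s,a),\qquad \lambda\log\E_{a\sim\pi(\cdot|s)}e^{Q_{h+1}(s,a)/\lambda}
\end{equation}
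for a fixed policy $\pi$, and the average of the clipped critic under an actor $\pi_\theta$. The Bellman operator and the Bellman residual are
$$
(\B_hv)(s,a)=\E[r_h+V_{h+1}(s_{h+1};v)\mid s_h=s,\ a_h=a],\qquad R_h^t=Q_h^t-\B_hv_h^t .
$$

\subsection{The off-policy algorithm}
A \emph{replay law} gives, for each $t\le N$, a probability vector $p_t(1),\dots,p_t(t)$ over ages. At time $t$, episode $e$ has age $t-e+1$. We study Alg.~\ref{alg}.

\begin{algorithm}[ht]
\caption{Off-policy Linear Critic with Replay}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Replay law $p$. Step size $\eta\in(0,1]$. Initial weights $w_h^1=0$.
\FOR{episode $t=1,\dots,N$}
\STATE Choose $\theta^t$ by any rule based on the past.
\STATE Collect a trajectory $\{(s_h^t,a_h^t,r_h^t,s_{h+1}^t)\}_{h=1}^H$, choosing the initial state and the actions by any rule based on the past.
\STATE Draw $e_t\le t$ with $\Pr(e_t=e)=p_t(t-e+1)$, independently of the past.
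\STATE With $e=e_t$, set $w_h^{t+1}=w_h^t+\eta\,\phi_h(s_h^e,a_h^e)\big[r_h^e+V_{h+1}(s_{h+1}^e;v_h^t)-Q_h^t(s_h^e,a_h^e)\big]$ for all $h$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line 5 recomputes the target of a stored transition with the current parameters. Its reward and next state are reused, and they may have influenced all later data through line 3. The noise in the updates is therefore not a martingale difference sequence.

\subsection{Harmonic replay laws}
\begin{definition}
Let $\kappa\ge1$ and let $j_0\ge1$ be an integer. A replay law is $(\kappa,j_0)$-harmonic if
$$
\frac{1}{\kappa\max(j,j_0)}\le p_t(j)\le\frac1j\qquad\text{for all }1\le j\le t\le N .
$$
\end{definition}
The upper bound holds whenever $p_t$ is nonincreasing. The 1/age law, $p_t(j)\propto1/j$, is $(1+\log N,1)$-harmonic. The property of these laws that drives our analysis concerns the replay covariance
$$
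A_h^t=\sum_{e=1}^tp_t(t-e+1)\,\phi_h(s_h^e,a_h^e)\phi_h(s_h^e,a_h^e)^\top,\qquad A_h^0=0 .
$$
\begin{lemma}\label{lem:memory}
For a $(\kappa,j_0)$-harmonic law, any data, and $j_0\le m\le\tau\le N$,
$$
\frac1m\sum_{t=\tau-m}^{\tau-1}A_h^t\preceq2\kappa(1+\log N)\,A_h^\tau .
$$
\end{lemma}
Thus the directions that moved the critic during the last $m$ updates are still being trained on now, for every $m\ge j_0$ at once.

\section{Related work}
Three lines of work are relevant. To our knowledge, none of them bounds the Bellman error of Alg.~\ref{alg} under arbitrary adaptive behavior, or shows that a particular age profile is necessary.

{\bf Replay sampling.} Samples can be prioritized by their error \citep{schaul2016} or by recency \citep{zhang2017,wang2019}. The closest work is \citet{fan2021}, from which we take the 1/age law and the use of selection numbers to measure variance. Their concentration step treats the critic as a fixed function, whereas we follow a critic trained on the buffer. \citet{zheng2021} bound the bias and variance of replayed policy gradients under uniform ergodicity, and \citet{liu2026} choose age weights that optimize an upper bound. \citet{nakul2026} use multiscale sampling for a buffer of Markovian data. The experiments of \citet{korniak2026} indicate that selection numbers alone do not predict performance, and that it helps to combine recency with broad support.

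{\bf Linear critics.} Off-policy temporal-difference learning can diverge \citep{baird1995}. Finite-time analyses of first-order methods, with or without replay, typically assume a fixed ergodic behavior \citep{bhandari2018,agarwal2022,lim2024} or a uniformly ergodic one that changes slowly \citep{zou2019}. \citet{deasis2020} use one critic per horizon and prove convergence under a fixed behavior. Our lower bound shows that such critics can still amplify errors enormously when the behavior drifts. Least-squares and second-order critics can handle adaptive data \citep{jin2020,zanette2022,song2023}, but they solve regression problems or maintain $d\times d$ matrices. Line 5 needs $O(d)$ operations and one backup for each $h$.

{\bf Tracking and products of projections.} The classical tracking bound for gradient descent depends on the path length of the target \citep{zinkevich2003}. Building on the wavelet method of \citet{zhang2023}, \citet{jacobsen2024} design an online algorithm whose regret depends on a multiscale squared path length, a close relative of square variation. We show that ordinary gradient steps acquire such a guarantee from harmonic replay. We also bound the square variation of the iterates, which lets the guarantee pass through bootstrapping. This step is in the spirit of an inequality of \citet{sakai1995} for quasi-periodic products of projections. Rotating a vector at little cost by projections is a known device \citep{kopecka2017,evron2022}. Our lower bound couples such rotations across the steps of an MDP.

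\section{Bellman error under harmonic replay}
\subsection{Problem setup}\label{sec:setup}
\paragraph{Notation.} We measure the Bellman error on each new trajectory before it is used for training, and also on the buffer:
$$
\cE_h=\sum_{t=1}^NR_h^t(s_h^t,a_h^t)^2,\qquad
\overline\cE_h=\sum_{t=1}^N\sum_{e=1}^tp_t(t-e+1)\,R_h^t(s_h^e,a_h^e)^2 .
$$
Let $\cE=\sum_h\cE_h$ and $\overline\cE=\sum_h\overline\cE_h$. The \emph{selection number} $n_e$ is the number of times $t$ with $e_t=e$. For a sequence of vectors $z_1,\dots,z_N$, put $z_0=0$ and define its \emph{square variation}
$$
\vn z^2=\max_{0\le t_0<\dots<t_k\le N}\ \sum_{i<k}\norm{z_{t_{i+1}}-z_{t_i}}^2 .
$$
Throughout, $N\ge2$, and $C$ denotes an absolute constant whose value may change between occurrences.

\paragraph{Assumptions.} There are $K\ge1$ and $\varepsilon\ge0$ such that the following hold for every $h$.
\begin{itemize}
\item[(1)] $\norm{\phi_h}\le1$, $|r_h|\le1$ and $\norm{\theta^t}\le K$.
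\item[(2)] For each $s$, the backup $V_{h+1}(s;\cdot)$ is $K$-Lipschitz and $|V_{h+1}(s;0)|\le K$.
\item[(3)] There is a $K$-Lipschitz map $U_h:\R^{d+d_0}\to\R^d$ with $\norm{U_h(0)}\le K$ such that
$|(\B_hv)(s,a)-\ip{\phi_h(s,a)}{U_h(v)}|\le\varepsilon$ for all $s,a,v$.
\end{itemize}
Assumption (3) is approximate Bellman completeness. It holds with $\varepsilon=0$ in linear MDPs (Appendix~\ref{app:assump}). We call $u_h^t=U_h(v_h^t)$ the \emph{target} of step $h$. For a confidence level $\delta\in(0,1)$, let
$$
\ell=H\log\frac{4KN}{\delta},\qquad
D=\begin{cases}0&\text{if rewards and transitions are deterministic,}\\
1&\text{otherwise, if the backups are affine in }v,\\
d+d_0&\text{in all other cases.}\end{cases}
$$

\subsection{Bellman error and policy evaluation error}
\begin{theorem}\label{thm:main}
Assume (1)--(3). Let the replay law be $(\kappa,j_0)$-harmonic, and let
\begin{equation}\label{eq:step}
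\eta\le\min\Big(\frac1{j_0},\ \frac1{C_0\kappa\ell^6}\Big),
\end{equation}
where $C_0$ is a large absolute constant. If also $\eta^2DN\le1$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\cE+\overline\cE\le(CK\kappa\ell^6)^{2H}\Big(\frac{1+\vn\theta^2}{\eta}+N\varepsilon^2\Big).
\end{equation}
\end{theorem}

The backups in Eq.~\eqref{eq:backups} have no actor parameter. Take the 1/age law, fix $H$ and $K$, and use the largest allowed step size. Then
$$
\cE=\tilde O\big(1+\sqrt{DN}+N\varepsilon^2\big),
$$
where $\tilde O$ hides powers of $\log(N/\delta)$. In a deterministic environment with $\varepsilon=0$, the total error is polylogarithmic. A separate actor enters the bound through $\vn\theta^2$, which is at most $K^2+2K\sum_t\norm{\theta^{t+1}-\theta^t}$.

Theorem~\ref{thm:main} follows by backward induction from a bias-variance bound for one step.

\begin{theorem}\label{thm:layer}
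Assume (1)--(3), a $(\kappa,j_0)$-harmonic law, and Eq.~\eqref{eq:step}. With probability at least $1-\delta$, we have $\sum_en_e^2\le C\ell N$ and, for every $h$,
\begin{equation}\label{eq:layer}
\cE_h+\overline\cE_h+\frac{\vn{w_h-u_h}^2}{\eta}
\le C\kappa^2\ell^8\Big(1+N\varepsilon^2+\frac{\vn{u_h}^2}{\eta}+\eta K^2D\ell^3\big(1+\vn{v_h}^2\big)\sum_en_e^2\Big).
\end{equation}
\end{theorem}

The trajectories in $\cE$ are new, so they measure the error under the current behavior directly. No comparison with older policies is needed.

\begin{corollary}\label{cor:eval}
In Theorem~\ref{thm:main}, suppose $\vn\theta\le\Theta$ almost surely, and let $\Lambda$ be the right side of Eq.~\eqref{eq:main} with $\Theta$ in place of $\vn\theta$. Suppose that $V_{h+1}(s;v_h^t)$ is the mean of $Q_{h+1}^t(s,\cdot)$, possibly clipped to $[-H,H]$, under a policy $\pi^t$ determined at the start of episode $t$. Suppose that with conditional probability at least $1/2$, episode $t$ is run with $\pi^t$ from $\rho_0$. Then, with probability at least $1-2\delta$,
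$$
\sum_{t=1}^N\E_{s\sim\rho_0,\ a\sim\pi^t_1(\cdot|s)}\big(Q_1^t(s,a)-Q_1^{\pi^t}(s,a)\big)^2\le CH\Lambda .
$$
For the greedy backup, the following holds on the same event for every policy $\pi$ and $C_\pi\ge1$. If $\mathcal T$ is the set of episodes at which $(\E_\pi\phi_h)(\E_\pi\phi_h)^\top\preceq C_\pi A_h^t$ for all $h$, then
$$
\sum_{t\in\mathcal T}\big(J(\pi)-J(\pi^t)\big)_+^2\le CH\,C_\pi\Lambda .
$$
\end{corollary}

\paragraph{Interpretation.} In Eq.~\eqref{eq:layer}, the term $N\varepsilon^2$ is the approximation error, $\vn{u_h}^2/\eta$ is the bias from a moving target, and the last term is the variance. The variance is proportional to $\sum_en_e^2$, as \citet{fan2021} proposed, even though the critic and the data depend on each other. The same norm appears on both sides of the inequality. A target with small square variation gives a critic with small square variation, and this critic defines the target for step $h-1$.

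\section{Comparison of sampling strategies}
We first check that the idea behind ERE produces a harmonic law. We then show what goes wrong for other laws.

\subsection{Nested windows}
ERE samples uniformly from windows of recent data whose lengths form a geometric sequence.
\begin{proposition}\label{prop:ere}
Draw $k$ uniformly from $\{0,\dots,\lceil\log_2N\rceil\}$, then sample uniformly from the $\min(t,2^kj_0)$ newest episodes. This law is $(\kappa,j_0)$-harmonic with $\kappa=2(1+\lceil\log_2N\rceil)$.
\end{proposition}
Theorem~\ref{thm:main} therefore applies when the largest window is the whole buffer and the smallest has length at most $1/\eta$. In the original ERE, the ratio of the largest window to the smallest is bounded by a fixed number. The proposition lets this ratio grow with the buffer.

\subsection{Necessity of 1/age weighting}\label{sec:necessity}
Consider weights $\omega(1)\ge\dots\ge\omega(N)\ge0$ that sum to one and may depend on $N$. They define the replay law
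$$
p_t(j)=\omega(j)/W(t),\qquad W(t)=\omega(1)+\dots+\omega(t).
$$
This class contains all decreasing power laws, uniform replay, sliding windows and geometric weights.

All our lower bounds use the following MDP. States and actions lie in the closed unit disc of $\R^2$. The next state is $s_{h+1}=a_h$, and the feature is $\phi_h(s,a)=a$. The only reward is $r_H=(\ip{a_H}{(1,0)}+\xi)/2$, where $\xi$ is a fresh random sign. The policy being evaluated repeats the last action, so $V_{h+1}(s;w)=\ip sw$ for $h<H$. Assumptions (1)--(3) hold with $K=1$ and $\varepsilon=0$, and $D=1$. Define
$$
\Err(\omega,\eta)=\sup\E[\cE],
$$
where the supremum is over action sequences $\{a_h^t\}$ fixed in advance. We write $c_H,C_H$ for positive constants that depend only on $H$.

\begin{proposition}\label{prop:three}
Let $H\ge2$. The following hold for all $\omega$ and $\eta\in(0,1]$.
\begin{itemize}
\item[(a)] \emph{Lag.} $\Err\ge\frac1{64}\min\big(m,\frac1{\eta W(m)}\big)$ for every integer $1\le m\le N/2$.
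\item[(b)] \emph{Noise.} $\Err\ge\eta N/8$.
\item[(c)] \emph{Resonance.} $\Err\ge c_HG^{2H-2}/\eta$ for all integers $m\ge1$ and $G\ge C_H$ such that
\begin{equation}\label{eq:gap}
mG^7\le N/4,\qquad \eta mW(m)\ge1,\qquad W(mG^4)\le(1+G^{-3})W(m).
\end{equation}
\end{itemize}
\end{proposition}

Parts (a) and (b) force a good law to put substantial mass on recent data. Part (c) then forbids it to neglect any older range of ages $(m,mG^4]$. Together they determine its shape.

\begin{theorem}\label{thm:lower}
Fix $H\ge2$.
\begin{itemize}
\item[(i)] For all large $N$, every $\omega$ and $\eta$ satisfy $\Err\ge c_H\sqrt N(\log N)^{(H-1)/4}$. The 1/age law with $\eta=N^{-1/2}$ satisfies $\Err\le C_H\sqrt N(\log N)^{14H}$.
\item[(ii)] If a sequence of weights $\omega_N$ satisfies $\inf_\eta\Err(\omega_N,\eta)=N^{1/2+o(1)}$, then
\begin{equation}\label{eq:shape}
\omega_N(\lceil N^\beta\rceil)=N^{-\beta+o(1)}\qquad\text{for every }\beta\in(1/2,1).
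\end{equation}
The converse holds if there is a constant $C_1$ with $\omega_N(j)\le C_1\omega_N(\min(2j,N))$ for $\sqrt N\le j\le N$.
\end{itemize}
\end{theorem}

\subsection{Uniform replay and short buffers}
Call a sequence of weights \emph{short} if, for some fixed $\gamma_0>0$ and all large $N$, the ages above $N^{1-\gamma_0}$ have total mass at most $N^{-\gamma_0}$. Examples are no replay, windows of length $N^\beta$ with $\beta<1$, and $\omega(j)\propto j^{-\alpha}$ with $\alpha>1$.

\begin{corollary}\label{cor:others}
Fix $H\ge2$ and let $N$ be large.
\begin{itemize}
\item[(i)] If $\omega(j)\propto j^{-\alpha}$ with fixed $\alpha\in[0,1)$, then $\inf_\eta\Err=\Omega(N^{(2-\alpha)/(3-\alpha)})$.
\item[(ii)] Let $\omega=(1-\chi)\omega'+\chi/N$, where $\omega'$ is short and $\chi\in[0,1)$ is fixed. For each $\gamma\in(0,1)$ there is $g>0$, independent of $H$, such that
$$
\Err\ge c_HN^{g(H-1)}\ \text{ if }\eta\ge N^{\gamma-1},\qquad \Err\ge N^{1-\gamma}/64\ \text{ otherwise.}
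$$
\end{itemize}
\end{corollary}

\paragraph{Discussion.} Balanced selection numbers do not suffice. Without replay, every $n_e$ equals one, yet part (ii) applies. Mixing the newest sample with uniform replay, in the manner of \citet{zhang2017}, also fails, because it neglects the intermediate ages. Part (ii) does not use the reward noise. With $\xi=0$, its conclusion still holds, while the error of 1/age replay with a suitable step size is polylogarithmic. These are asymptotic worst-case statements, and they do not rank tuned samplers on a given benchmark.

\section{Conclusion}
For finite-horizon linear critics, 1/age replay keeps bootstrapping accurate under arbitrary changes of behavior. Up to subpolynomial factors, it is the only nonincreasing profile on the ages $N^\beta$, $1/2<\beta<1$, that does so at the best rate. The explanation is that the critic can resonate at any time scale that the replay law neglects. Theorem~\ref{thm:lower} also shows that a polynomial dependence on the horizon at this rate would require changing more than the age weights and the constant step size. Finding such a change, and treating discounted problems, remain open.

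\begin{thebibliography}{99}
\small
\bibitem[Agarwal et~al.(2022)]{agarwal2022} N.~Agarwal, S.~Chaudhuri, P.~Jain, D.~Nagaraj, and P.~Netrapalli. Online target Q-learning with reverse experience replay: Efficiently finding the optimal policy for linear MDPs. \emph{ICLR}, 2022.
\bibitem[Baird(1995)]{baird1995} L.~Baird. Residual algorithms: Reinforcement learning with function approximation. \emph{ICML}, 1995.
\bibitem[Bercu and Touati(2008)]{bercu2008} B.~Bercu and A.~Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Annals of Applied Probability}, 18, 2008.
\bibitem[Bhandari et~al.(2018)]{bhandari2018} J.~Bhandari, D.~Russo, and R.~Singal. A finite time analysis of temporal difference learning with linear function approximation. \emph{COLT}, 2018.
\bibitem[De~Asis et~al.(2020)]{deasis2020} K.~De~Asis, A.~Chan, S.~Pitis, R.~Sutton, and D.~Graves. Fixed-horizon temporal difference methods for stable reinforcement learning. \emph{AAAI}, 2020.
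\bibitem[Evron et~al.(2022)]{evron2022} I.~Evron, E.~Moroshko, R.~Ward, N.~Srebro, and D.~Soudry. How catastrophic can catastrophic forgetting be in linear regression? \emph{COLT}, 2022.
\bibitem[Fan and Ramadge(2021)]{fan2021} T.-H. Fan and P.~J. Ramadge. Explaining off-policy actor-critic from a bias-variance perspective. arXiv:2110.02421, 2021.
\bibitem[Haarnoja et~al.(2018)]{haarnoja2018} T.~Haarnoja, A.~Zhou, P.~Abbeel, and S.~Levine. Soft actor-critic: Off-policy maximum entropy deep reinforcement learning with a stochastic actor. \emph{ICML}, 2018.
\bibitem[Jacobsen and Orabona(2024)]{jacobsen2024} A.~Jacobsen and F.~Orabona. An equivalence between static and dynamic regret minimization. \emph{NeurIPS}, 2024.
\bibitem[Jin et~al.(2020)]{jin2020} C.~Jin, Z.~Yang, Z.~Wang, and M.~Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.
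\bibitem[Kopeck\'a and Paszkiewicz(2017)]{kopecka2017} E.~Kopeck\'a and A.~Paszkiewicz. Strange products of projections. \emph{Israel Journal of Mathematics}, 219, 2017.
\bibitem[Korniak et~al.(2026)]{korniak2026} M.~Korniak, M.~Czarnecki, Y.~As, P.~Mi{\l}o\'s, P.~Abbeel, and M.~Nauman. When does non-uniform replay matter in reinforcement learning? arXiv:2605.10236, 2026.
\bibitem[Lim and Lee(2024)]{lim2024} H.-D. Lim and D.~Lee. Finite-time analysis of temporal difference learning with experience replay. \emph{TMLR}, 2024.
\bibitem[Lin(1992)]{lin1992} L.-J. Lin. Self-improving reactive agents based on reinforcement learning, planning and teaching. \emph{Machine Learning}, 8, 1992.
\bibitem[Liu et~al.(2026)]{liu2026} K.~Liu, R.~Huang, C.-Y. Chen, and N.-H. Liu. CHORD: Rollout-free off-policy replay of the denoising chain for sample-efficient diffusion-policy reinforcement learning. arXiv:2612.02746, 2026.
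\bibitem[Nakul et~al.(2026)]{nakul2026} M.~Nakul, T.~Li, and A.~Pananjady. Multiscale replay: A robust algorithm for stochastic variational inequalities with a Markovian buffer. arXiv:2601.01502, 2026.
\bibitem[Rakhlin and Sridharan(2017)]{rakhlin2017} A.~Rakhlin and K.~Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. \emph{COLT}, 2017.
\bibitem[Sakai(1995)]{sakai1995} M.~Sakai. Strong convergence of infinite products of orthogonal projections in Hilbert space. \emph{Applicable Analysis}, 59, 1995.
\bibitem[Schaul et~al.(2016)]{schaul2016} T.~Schaul, J.~Quan, I.~Antonoglou, and D.~Silver. Prioritized experience replay. \emph{ICLR}, 2016.
\bibitem[Song et~al.(2023)]{song2023} Y.~Song, Y.~Zhou, A.~Sekhari, J.~A. Bagnell, A.~Krishnamurthy, and W.~Sun. Hybrid RL: Using both offline and online data can make RL efficient. \emph{ICLR}, 2023.
\bibitem[Wang and Ross(2019)]{wang2019} C.~Wang and K.~Ross. Boosting soft actor-critic: Emphasizing recent experience without forgetting the past. arXiv:1906.04009, 2019.
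\bibitem[Young(1936)]{young1936} L.~C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Mathematica}, 67, 1936.
\bibitem[Zanette and Wainwright(2022)]{zanette2022} A.~Zanette and M.~Wainwright. Stabilizing Q-learning with linear architectures for provably efficient learning. \emph{ICML}, 2022.
\bibitem[Zhang and Sutton(2017)]{zhang2017} S.~Zhang and R.~Sutton. A deeper look at experience replay. arXiv:1712.01275, 2017.
\bibitem[Zhang et~al.(2023)]{zhang2023} Z.~Zhang, A.~Cutkosky, and I.~Paschalidis. Unconstrained dynamic regret via sparse coding. \emph{NeurIPS}, 2023.
\bibitem[Zheng et~al.(2021)]{zheng2021} H.~Zheng, W.~Xie, and M.~B. Feng. On the convergence of experience replay in policy optimization: Characterizing bias, variance, and finite-time convergence. arXiv:2110.08902, first posted 2021.
\bibitem[Zinkevich(2003)]{zinkevich2003} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
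\bibitem[Zou et~al.(2019)]{zou2019} S.~Zou, T.~Xu, and Y.~Liang. Finite-sample analysis for SARSA with linear function approximation. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Justification of assumptions}\label{app:assump}
Since $\norm{\phi_h}\le1$, the three backups in Eq.~\eqref{eq:backups} are 1-Lipschitz in $w_{h+1}$ and vanish at zero. The mean of the clipped critic under $\pi_\theta$ is Lipschitz in $(w_{h+1},\theta)$ if $\theta\mapsto\pi_\theta(\cdot|s)$ is Lipschitz in total variation, uniformly in $s$.

In a linear MDP \citep{jin2020}, the mean reward is $\ip{\phi_h}{\vartheta_h}$ and the transition kernel is $\ip{\phi_h}{\mu_h(\cdot)}$. The usual normalization is $\norm{\vartheta_h}\le\sqrt d$ and $\norm{\int f\,d\mu_h}\le\sqrt d\,\norm f_\infty$. Suppose (2) holds with constant $K_0\ge1$. Then (3) holds with $\varepsilon=0$, $K=2\sqrt dK_0$ and
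$$
U_h(v)=\vartheta_h+\int V_{h+1}(s;v)\,\mu_h(ds).
$$

\subsection{Harmonic replay laws}
\begin{proof}[Proof of Lemma~\ref{lem:memory}]
Consider an episode of age $j$ at time $\tau$. Its coefficient in $\sum_{t=\tau-m}^{\tau-1}A_h^t$ is at most $\sum_{i=\max(1,j-m)}^{j-1}1/i$. This sum is at most $2m/j$ if $j>2m$, and it is always at most $1+\log N$. Since $m\ge j_0$, in both cases it is at most
$$
\frac{2m(1+\log N)}{\max(j,j_0)}\le2m\kappa(1+\log N)\,p_\tau(j).
$$
Summing over episodes gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ere}]
The law is nonincreasing, so $p_t(j)\le1/j$. Given $j\le t$, take the least $k\ge0$ with $2^kj_0\ge j$. The corresponding window contains age $j$ and has length at most $2\max(j,j_0)$. It is chosen with probability $1/(1+\lceil\log_2N\rceil)$.
\end{proof}

\subsection{Square variation of the critic}
This subsection is deterministic. Write $dz_t=z_{t+1}-z_t$, and let $\norm z_{V,I}$ be the square variation norm with all $t_i$ restricted to an interval $I$. The function $\vn\cdot$ is a norm, and $\max_t\norm{z_t}\le\vn z$. For intervals $I$ that overlap only at endpoints, $\sum_I\norm z_{V,I}^2\le\vn z^2$.

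The first two lemmas are standard. They are an endpoint form of the inequality of \citet{young1936} and a form of the Rademacher--Menshov argument.

\begin{lemma}\label{lem:young}
For $I=[r,\tau]\subseteq[0,N]$, we have $\big|\sum_{r\le t\le t'<\tau}\ip{dy_t}{dz_{t'}}\big|\le C\ell\,\norm y_{V,I}\norm z_{V,I}$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, the terms with $t=t'$ contribute at most $\norm y_{V,I}\norm z_{V,I}$. Bisect $[r,\tau)$ recursively, which takes at most $\lceil\log_2N\rceil$ levels. Each pair $t<t'$ is separated by exactly one split. The split of $[a,b)$ at $m$ contributes $\ip{y_m-y_a}{z_b-z_m}$. The intervals at one level are disjoint, so each level also contributes at most $\norm y_{V,I}\norm z_{V,I}$.
\end{proof}

\begin{lemma}\label{lem:rm}
Let $T_m(z)=\frac1m\sum_{r=0}^{N-m}\norm{z_{r+m}-z_r}^2$. Then $\vn z^2\le C\ell^2\max_{1\le m\le N}T_m(z)$.
\end{lemma}
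\begin{proof}
Let $k_0=\lfloor\log_2N\rfloor$. For a shift $\sigma\in\{0,\dots,2^{k_0}-1\}$, let $\mathcal D_\sigma$ consist of the intervals $[\sigma+i2^k,\sigma+(i+1)2^k]$ contained in $[0,N]$, where $i\in\mathbb Z$ and $0\le k\le k_0$. Every integer interval in $[0,N]$ splits into its maximal members of $\mathcal D_\sigma$, with at most two of each length. Different intervals of a partition use different members. Hence
$$
\vn z^2\le2(k_0+1)\sum_{[a,b]\in\mathcal D_\sigma}\norm{z_b-z_a}^2 .
$$
An interval of length $2^k$ belongs to $\mathcal D_\sigma$ for a fraction $2^{-k}$ of the shifts. Averaging over $\sigma$ turns the sum into $\sum_{k\le k_0}T_{2^k}(z)$.
\end{proof}

The next lemma is the main step of the upper bound.

\begin{lemma}\label{lem:det}
Let $0<\eta\le1$, and let $0\preceq A_t\preceq I$ and $\norm{f_t}\le\varepsilon$ for $0\le t\le N$. Suppose $\Delta_0=b_0=0$ and
$$
\Delta_{t+1}=\Delta_t-\eta g_t+db_t,\qquad g_t=A_t\Delta_t-A_t^{1/2}f_t\qquad(0\le t<N).
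$$
Put $q_t=\ip{\Delta_t}{A_t\Delta_t}$, $L=\sum_{t\le N}q_t$ and $\beta^2=\vn b^2+\eta N\varepsilon^2$. Then:
\begin{itemize}
\item[(a)] $\eta L\le C\ell\,\beta\vn\Delta+\beta^2$.
\item[(b)] If $\mu\ge1$ and $\sum_{t=\tau-m}^{\tau-1}A_t\preceq\mu mA_\tau$ whenever $1/\eta<m\le\tau\le N$, then $\vn\Delta\le C\mu\ell^3\beta$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Put $y_t=A_t^{1/2}\Delta_t$, so that $g_t=A_t^{1/2}(y_t-f_t)$ and $\norm{y_t}^2=q_t$. Then
$$
\norm{\Delta_t-\eta g_t}^2\le\norm{\Delta_t}^2-2\eta\ip{y_t-f_t}{y_t}+\eta\norm{y_t-f_t}^2\le\norm{\Delta_t}^2-\eta q_t+\eta\varepsilon^2 .
$$
The left side equals $\norm{\Delta_{t+1}-db_t}^2$, which is at least $\norm{\Delta_{t+1}}^2-2\ip{\Delta_{t+1}}{db_t}$. Sum over $t<N$ and use $\eta q_N\le\norm{\Delta_N}^2$. This gives
$$
\eta L\le\eta N\varepsilon^2+2\sum_{t<N}\ip{\Delta_{t+1}}{db_t}.
$$
Since $\Delta_{t+1}=\sum_{t'\le t}d\Delta_{t'}$, Lemma~\ref{lem:young} proves (a).

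(b) Fix $m$ and an interval $I=[r,\tau]$ with $\tau=r+m$. First let $m>1/\eta$. We compare each iterate in $I$ with the last one. Telescoping $\norm{\Delta_t-\Delta_\tau}^2$ and using $\norm x^2-\norm{x'}^2\le2\ip{x-x'}{x}$, we get
$$
\norm{\Delta_r-\Delta_\tau}^2\le2\eta\sum_{t=r}^{\tau-1}\ip{g_t}{\Delta_t-\Delta_\tau}+2\sum_{t=r}^{\tau-1}\ip{db_t}{\Delta_\tau-\Delta_t}.
$$
Lemma~\ref{lem:young} applies to the second sum. For the first, $\norm{y_t-f_t}^2\le2q_t+2\varepsilon^2$ implies
$$
2\ip{g_t}{\Delta_t-\Delta_\tau}=2\ip{y_t-f_t}{y_t-A_t^{1/2}\Delta_\tau}\le5q_t+4\varepsilon^2+\ip{\Delta_\tau}{A_t\Delta_\tau}.
$$
By hypothesis, the last terms sum to at most $\mu mq_\tau$. Therefore
$$
\norm{\Delta_r-\Delta_\tau}^2\le\eta\sum_{t=r}^{\tau-1}(5q_t+4\varepsilon^2)+\eta\mu mq_\tau+C\ell\,\norm b_{V,I}\norm\Delta_{V,I}.
$$
Sum over $r$ and divide by $m$. The intervals fall into $m$ non-overlapping families according to $r$ modulo $m$. Applying Cauchy--Schwarz in each family gives
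$$
T_m(\Delta)\le(5+\mu)\eta L+4\eta N\varepsilon^2+C\ell\,\vn b\vn\Delta .
$$
Now let $m\le1/\eta$. Since $\norm{g_t}^2\le2q_t+2\varepsilon^2$, the recursion gives
$$
\norm{\Delta_\tau-\Delta_r}^2\le4\eta\sum_{t=r}^{\tau-1}(q_t+\varepsilon^2)+2\norm{b_\tau-b_r}^2,
$$
and so $T_m(\Delta)\le4\eta L+4\beta^2$. Combining both cases with (a) and Lemma~\ref{lem:rm},
$$
\vn\Delta^2\le C\mu\ell^2\big(\ell\beta\vn\Delta+\beta^2\big).
$$
Solving this quadratic inequality proves (b).
\end{proof}

\subsection{Square variation of the noise}\label{app:noise}
We use one martingale inequality. Its proof combines the reduction of \citet{rakhlin2017} with a supermartingale of \citet{bercu2008}.

\begin{lemma}\label{lem:mg}
Let $m_1,\dots,m_n$ be square-integrable martingale differences in a Euclidean space, and let $S=\sum_t(\norm{m_t}^2+\E_{t-1}\norm{m_t}^2)$. For fixed $\lambda,x>0$, with probability at least $1-e^{-x}$,
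$$
\Big\|\sum_tm_t\Big\|\le\lambda S+\frac{1+x}{\lambda}.
$$
If $\norm{m_t}\le k_t$ for constants $k_t$, the right side can be replaced by $3\big((1+x)\sum_tk_t^2\big)^{1/2}$.
\end{lemma}
\begin{proof}
Let $y_1=0$, and let $y_{t+1}$ be the projection of $y_t+\lambda m_t$ onto the unit ball. For any unit vector $y$,
$$
\norm{y_{t+1}-y}^2\le\norm{y_t-y}^2+2\lambda\ip{m_t}{y_t-y}+\lambda^2\norm{m_t}^2 .
$$
Summing and maximizing over $y$ gives $\norm{\sum_tm_t}\le\sum_t\ip{y_t}{m_t}+1/(2\lambda)+\lambda S/2$.

Put $X_t=\lambda\ip{y_t}{m_t}$. The inequality $e^{X-X^2/2}\le1+X+X^2/2$ holds for all real $X$. Hence the products of $\exp(X_t-X_t^2/2-\E_{t-1}X_t^2/2)$ form a supermartingale. By Markov's inequality, $\sum_t\ip{y_t}{m_t}\le\lambda S/2+x/\lambda$ with probability at least $1-e^{-x}$. For the last claim, use $S\le2\sum_tk_t^2$ and optimize $\lambda$.
\end{proof}

We also need a crude bound that always holds. Line 5 gives $\norm{w_h^{t+1}}\le\norm{w_h^t}+2K+K\norm{v_h^t}$. Thus $K+\max_t\norm{w_h^t}$ grows by a factor of at most $4KN$ from $h+1$ to $h$. It follows that
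\begin{equation}\label{eq:crude}
\norm{w_h^t},\ \norm{v_h^t}\le K(4KN)^H,\qquad |R_h^t|\le4K^2(4KN)^H .
\end{equation}
Both bounds are at most $e^{C\ell}$.

Fix $h$ and drop it from the notation. Put $x_e=\phi_h(s_h^e,a_h^e)$ and $\Delta_t=w^t-u^t$, and define
\begin{gather*}
\psi_e(v)=x_e\big[r_h^e+V_{h+1}(s_{h+1}^e;v)-(\B_hv)(s_h^e,a_h^e)\big],\\
\hat g_t=x_{e_t}R_h^t(s_h^{e_t},a_h^{e_t}),\qquad g_t=\sum_{e\le t}p_t(t-e+1)\,x_eR_h^t(s_h^e,a_h^e),\\
Z_\tau=\sum_{1\le t<\tau}\psi_{e_t}(v^t),\qquad M_\tau=\sum_{1\le t<\tau}(g_t-\hat g_t),\qquad b_\tau=\eta Z_\tau-u^\tau .
\end{gather*}
Here $Z$ collects the noise of the environment, and $M$ collects the noise of the replay draws. Set all sequences to zero at time 0. Line 5 can then be written in two ways:
\begin{equation}\label{eq:two}
\Delta_{t+1}=\Delta_t-\eta\hat g_t+db_t=\Delta_t-\eta g_t+d(b+\eta M)_t\qquad(0\le t<N).
\end{equation}
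By (3) and Cauchy--Schwarz, $|\ip{g_t-A^t\Delta_t}{y}|\le\varepsilon\norm{(A^t)^{1/2}y}$ for every $y$. So $g_t$ has the form required in Lemma~\ref{lem:det}, with matrix $A^t$. The same holds for $\hat g_t$ with matrix $x_{e_t}x_{e_t}^\top$. The two corresponding sums are
$$
L=\sum_{t\le N}\ip{\Delta_t}{A^t\Delta_t},\qquad \hat L=\sum_{t\le N}\ip{x_{e_t}}{\Delta_t}^2 .
$$

\begin{lemma}\label{lem:Z}
With probability at least $1-\delta/(3H)$, $\ \vn Z^2\le CK^2D\ell^3(1+\vn v^2)\sum_en_e^2$.
\end{lemma}
\begin{proof}
If $D=0$, then $Z=0$. Otherwise, generate the independent draws $e_1,\dots,e_N$ in advance and condition on them. This does not change the transition kernel. For each fixed $v$, the vectors $\psi_e(v)$ are martingale differences in the index $e$. They satisfy $\norm{\psi_e(0)}\le4K$ and are $2K$-Lipschitz in $v$.

For a nonempty interval $I\subseteq\{1,\dots,N\}$, let $n_e(I)$ count the $t\in I$ with $e_t=e$, and put
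$$
\Phi_I(v)=\sum_en_e(I)\psi_e(v),\qquad \sigma_I^2=\sum_en_e(I)^2\ge1 .
$$
Disjoint subintervals $J$ of $I$ satisfy $\sum_J\sigma_J^2\le\sigma_I^2$. Let $\Gamma=CK\sqrt{D\ell}$. We claim that with the stated probability, for all $I$ and all $v,v'$ in the ball of radius $K(4KN)^H$,
\begin{equation}\label{eq:unif}
\norm{\Phi_I(0)}\le\Gamma\sigma_I,\qquad\norm{\Phi_I(v)-\Phi_I(v')}\le\Gamma\sigma_I\big(\norm{v-v'}+1/N\big).
\end{equation}
The first bound follows from Lemma~\ref{lem:mg} and a union bound over intervals. For affine backups, $\psi_e(v)-\psi_e(0)=\Psi_ev$, where the $\Psi_e$ are matrix martingale differences of Frobenius norm at most $2K$. Lemma~\ref{lem:mg} in that norm gives the second bound. For general backups, take an $N^{-2}$-net of the ball of size at most $e^{CD\ell}$. Apply Lemma~\ref{lem:mg} with $x=CD\ell$ to every interval and every pair of net points. Moving an argument to the net changes $\Phi_I$ by at most $2K/N$. This proves the claim.

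The rest of the proof is pathwise, so it allows $v^t$ to depend on all the noise. Bisect $I=[r,\tau)$ recursively. Telescoping over the splits of intervals $[a,a')$ at points $m$ gives
$$
Z_\tau-Z_r=\Phi_I(v^r)+\sum_{\text{splits}}\big(\Phi_{[m,a')}(v^m)-\Phi_{[m,a')}(v^a)\big).
$$
By Eq.~\eqref{eq:unif}, the first term has norm at most $\Gamma\sigma_I(2+\vn v)$. By Cauchy--Schwarz, each level of splits contributes at most $\Gamma\sigma_I(1+\vn v)$. Hence $\norm{Z_\tau-Z_r}\le C\ell\Gamma\sigma_I(1+\vn v)$. Square this and sum over any partition.
\end{proof}

\begin{lemma}\label{lem:M}
With probability at least $1-\delta/(3H)$, $\ \vn M^2\le C\ell\,(L+\hat L+N\varepsilon^2+1)$.
\end{lemma}
\begin{proof}
Given everything before the draw of $e_t$, the mean of $\hat g_t$ is $g_t$. So the $m_t=g_t-\hat g_t$ are martingale differences in $t$, and
$$
\norm{m_t}^2+\E_{t-1}\norm{m_t}^2\le C\big(\ip{x_{e_t}}{\Delta_t}^2+\ip{\Delta_t}{A^t\Delta_t}+\varepsilon^2\big).
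$$
Let $S_I$ be the sum of the left side over an interval $I$. Eq.~\eqref{eq:crude} gives $S_I\le e^{C\ell}$. Apply Lemma~\ref{lem:mg} with $x=C\ell$ to all intervals and all $\lambda=2^k$ with $k\in\mathbb Z$ and $|k|\le C\ell$. For each $I$, one such $\lambda$ is within a factor of two of $\sqrt{\ell/(S_I+1/N)}$. Thus $\norm{\sum_{t\in I}m_t}^2\le C\ell(S_I+1/N)$ for all $I$. Sum over any partition.
\end{proof}

\subsection{Bellman error and policy evaluation error}
\begin{proof}[Proof of Theorem~\ref{thm:layer}]
Each $n_e$ is a sum of independent Bernoulli variables. Its mean is at most $1+\log N$, because $p_t(j)\le1/j$. By Chernoff's bound, $\max_en_e\le C\ell$ with probability at least $1-\delta/3$. Since $\sum_en_e=N$, this gives $\sum_en_e^2\le C\ell N$. Work on this event and on the events of Lemmas~\ref{lem:Z} and~\ref{lem:M} for all $h$.

Fix $h$, and put $S_0=\vn b^2+\eta N\varepsilon^2$ and $S_1=S_0+\eta^2\vn M^2$. By Lemma~\ref{lem:memory} and $j_0\le1/\eta$, the second form of Eq.~\eqref{eq:two} satisfies Lemma~\ref{lem:det}(b) with $\mu=C\kappa\ell$. Apply that part, and then apply Lemma~\ref{lem:det}(a) to both forms. We obtain
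\begin{equation}\label{eq:S1}
\vn\Delta^2\le C\kappa^2\ell^8S_1,\qquad\eta(L+\hat L)\le C\kappa\ell^5S_1 .
\end{equation}
Lemma~\ref{lem:M} now gives $\eta^2\vn M^2\le C\eta\kappa\ell^6S_1+C\eta^2\ell$. For large $C_0$, this is at most $(S_1+\eta)/2$. Therefore
\begin{equation}\label{eq:S0}
S_1\le2S_0+\eta\le4\vn u^2+4\eta^2\vn Z^2+2\eta N\varepsilon^2+\eta .
\end{equation}

It remains to pass from the buffer to the new trajectories. For $t\le N-j_0+1$,
$$
\ip{x_t}{\Delta_t}^2\le\frac2{j_0}\sum_{m=0}^{j_0-1}\Big(\ip{x_t}{\Delta_{t+m}}^2+\norm{\Delta_{t+m}-\Delta_t}^2\Big).
$$
Here $1/j_0\le\kappa\,p_{t+m}(m+1)$ and $\sum_t\norm{\Delta_{t+m}-\Delta_t}^2\le m\vn\Delta^2$. There are fewer than $j_0$ remaining values of $t$, and each contributes at most $\vn\Delta^2$. Hence
$$
\sum_{t\le N}\ip{x_t}{\Delta_t}^2\le2\kappa L+2j_0\vn\Delta^2\le2\kappa L+2\vn\Delta^2/\eta .
$$
By (3), $\cE_h\le2\sum_t\ip{x_t}{\Delta_t}^2+2N\varepsilon^2$ and $\overline\cE_h\le2L+2N\varepsilon^2$. Substituting Eq.~\eqref{eq:S1}, Eq.~\eqref{eq:S0} and Lemma~\ref{lem:Z} proves Eq.~\eqref{eq:layer}.
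\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $y_{H+1}=1+\vn\theta^2+\eta N\varepsilon^2$. For $h\le H$, let
$$
y_h=y_{H+1}+\vn{w_h}^2+\vn{w_h-u_h}^2+\eta(\cE_h+\overline\cE_h).
$$
Then $1+\vn{v_h}^2\le y_{h+1}$. Assumption (3) gives $\vn{u_h}\le K(1+\vn{v_h})$, and $\vn{w_h}\le\vn{w_h-u_h}+\vn{u_h}$. On the event of Theorem~\ref{thm:layer}, we also have $\eta^2D\sum_en_e^2\le C\ell$. Multiplying Eq.~\eqref{eq:layer} by $\eta$ therefore gives $y_h\le CK^2\kappa^2\ell^{12}y_{h+1}$. Consequently
\begin{equation}\label{eq:ysum}
\sum_{h\le H}y_h\le(CK\kappa\ell^6)^{2H}y_{H+1}.
\end{equation}
Dividing by $\eta$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eval}]
Let $X_t=\sum_hR_h^t(s_h^t,a_h^t)^2$, and let $\E^t$ denote expectation given the history through line 2 of episode $t$. We have $X_t\le Y_t:=2\sum_h(\norm{w_h^t-u_h^t}^2+\varepsilon^2)$, and $Y_t$ is determined by that history. On the event of Eq.~\eqref{eq:ysum}, every $Y_t$ is at most $2\eta\Lambda+2H\varepsilon^2\le Y:=C\Lambda/\ell$.

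The variables $\tilde X_t=\mathbf 1\{Y_t\le Y\}X_t/Y$ lie in $[0,1]$, so $\E^te^{-\tilde X_t}\le\exp(-\E^t\tilde X_t/2)$. By Markov's inequality, $\sum_t\E^t\tilde X_t\le2\sum_t\tilde X_t+2\log(1/\delta)$ with probability at least $1-\delta$. On both events,
\begin{equation}\label{eq:onpolicy}
\sum_t\sum_h\E_{\pi^t}(R_h^t)^2\le2\sum_t\E^tX_t\le C\Lambda .
\end{equation}
Clipping to $[-H,H]$ does not increase the distance to $Q_{h+1}^{\pi^t}$. Unrolling the Bellman equation thus gives
$$
|Q_1^t-Q_1^{\pi^t}|(s,a)\le\sum_h\E_{\pi^t}\big[|R_h^t|\ \big|\ s_1=s,\ a_1=a\big].
$$
Cauchy--Schwarz and Eq.~\eqref{eq:onpolicy} prove the first claim.

For the greedy backup, we use a standard decomposition; see, e.g., \citet{song2023}. Let $\hat J_t=\E_{s\sim\rho_0}\max_aQ_1^t(s,a)$. Telescoping along $\pi^t$ gives $\hat J_t-J(\pi^t)=\sum_h\E_{\pi^t}R_h^t$. Telescoping along $\pi$ and using $Q_h^t(s,a)\le\max_{a'}Q_h^t(s,a')$ gives $J(\pi)-\hat J_t\le-\sum_h\E_\pi R_h^t$. For $t\in\mathcal T$,
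$$
(\E_\pi R_h^t)^2\le2C_\pi\ip{w_h^t-u_h^t}{A_h^t(w_h^t-u_h^t)}+2\varepsilon^2 .
$$
The quadratic forms sum over $t$ to at most $2\overline\cE_h+2N\varepsilon^2$. Combine this with Eq.~\eqref{eq:main}, Eq.~\eqref{eq:onpolicy} and Cauchy--Schwarz.
\end{proof}

\subsection{Lag, noise and resonance}
\begin{proof}[Proof of Proposition~\ref{prop:three}]
Identify $\R^2$ with $\mathbb C$, keeping the real inner product. Put $z_h^t=1-2w_h^t$ for $h\le H$, and $z_{H+1}^t=0$. Then $R_h^t(s,a)=-\ip a{z_h^t-z_{h+1}^t}/2$. The actions are fixed in advance, so the matrices $A_h^t$ are deterministic. The means $\bar z_h^t=\E z_h^t$ start at $\bar z_h^1=1$ for $h\le H$. By linearity and Jensen's inequality,
\begin{equation}\label{eq:mean}
\bar z_h^{t+1}=\bar z_h^t-\eta A_h^t(\bar z_h^t-\bar z_{h+1}^t),\qquad
\E[\cE]\ge\frac14\sum_{t,h}\ip{a_h^t}{\bar z_h^t-\bar z_{h+1}^t}^2 .
\end{equation}
Since $\omega$ is nonincreasing, so is $W(t)/t$. In particular, $W(t)\ge1/2$ for $t\ge t_0:=\lceil N/2\rceil$. Any action not specified below is zero.

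\medskip\noindent
(a) Play $a_H^t=1$ for $t_0<t\le t_0+m$. At these times $\norm{A_H^t}\le2W(m)$, so $\bar z_H^{t_0+i}\ge1-2\eta W(m)(i-1)$ for $1\le i\le m$. This is at least $1/2$ for at least $\min(m,1/(4\eta W(m)))$ values of $i$. Each of them contributes at least $1/16$.

\medskip\noindent
(b) Play $a_H^t=1$ in every episode. Then $z_H^{t+1}=(1-\eta)z_H^t-\eta\xi^{e_t}$. The variables $\xi^{e_t}$ have mean zero, variance one and nonnegative covariances. With $x=(1-\eta)^{2(t-1)}$, this gives
$$
\E(z_H^t)^2\ge x+\frac{\eta}{2-\eta}(1-x)\ge\frac\eta2 .
$$
Each episode therefore contributes at least $\eta/8$.

\medskip\noindent
(c) We construct rotating curves whose size grows by a factor of order $G$ from one step of the MDP to the preceding one. We then choose actions for which the means follow these curves.

\emph{The curves.} For $\sigma\in[0,1]$ and $k\in\mathbb Z$, let $\nu_k(\sigma)=(-\mathrm i)^ke^{\mathrm iG\sigma}$, and let $P_k(\sigma)$ be the orthogonal projection onto $\nu_{k-1}(\sigma)$. The vectors $\nu_k,\nu_{k-1}$ are orthonormal, with $\nu_k'=G\nu_{k-1}$ and $\nu_{k-1}'=-G\nu_k$. For $k\ge0$, let $f_k(\sigma)=\sigma^ke^{-\sigma}/k!$, and let $f_{-1}=0$. Then $f_k'=f_{k-1}-f_k$. Define
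$$
Y_k=G^kf_k\nu_k+G^{k-1}f_k'\nu_{k-1}\quad(0\le k<H),\qquad Y_{-1}=0 .
$$
Direct computation gives $Y_k'=(G^{k+1}f_k+G^{k-1}f_k'')\nu_{k-1}$ and $P_k(Y_k-Y_{k-1})=-G^{k-1}f_k\nu_{k-1}$. Hence
\begin{equation}\label{eq:ode}
Y_k'=-G^2P_k(Y_k-Y_{k-1})+G^{k-1}f_k''\nu_{k-1}.
\end{equation}
Moreover, $|Y_k|\le CG^k$, $|Y_k'|\le CG^{k+1}$ and $|Y_k''|\le CG^{k+2}$.

\emph{The actions.} Let $n=mG^4$ and $\lambda=G^2W(t_0)/(\eta nW(m))$. Eq.~\eqref{eq:gap} gives $\lambda\le1$. For $1\le i<n$ and $0\le k<H$, play $a_{H-k}^{t_0+i}=\sqrt\lambda\,\nu_{k-1}(i/n)$. Then
$$
B_k^i:=\eta A_{H-k}^{t_0+i}=\frac{G^2}{n}\cdot\frac{W(t_0)}{W(t_0+i)}\sum_{j=1}^i\frac{\omega(j)}{W(m)}P_k\Big(\frac{i-j+1}{n}\Big).
$$
In particular, $0\preceq B_k^i\preceq(2G^2/n)I\preceq I$. We compare $B_k^i$ with $(G^2/n)P_k(i/n)$ using three facts.
\begin{itemize}
\item The ratio $W(t_0)/W(t_0+i)$ lies between $t_0/(t_0+n)\ge1-G^{-3}$ and $1$.
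\item For $j\le m$, the projection in the sum is within $Gm/n=G^{-3}$ of $P_k(i/n)$.
\item The terms with $j>m$ have total weight at most $G^{-3}$, by Eq.~\eqref{eq:gap}.
\end{itemize}
For $i\ge m$, the terms with $j\le m$ have total weight one, so the difference has norm at most $CG^{-1}/n$. Each of the fewer than $m$ earlier indices has a difference of at most $3G^2/n$. Therefore
\begin{equation}\label{eq:Bclose}
\sum_{i<n}\Big\|B_k^i-\frac{G^2}nP_k(i/n)\Big\|\le\frac CG .
\end{equation}

\emph{The means follow the curves.} Write $Y_k^i=Y_k(i/n)$. Taylor's theorem, Eq.~\eqref{eq:ode} and Eq.~\eqref{eq:Bclose} give
$$
Y_k^{i+1}=Y_k^i-B_k^i(Y_k^i-Y_{k-1}^i)+\zeta_k^i,\qquad
\sum_{i<n}|\zeta_k^i|\le C\Big(G^{k-1}+\frac{G^{k+2}}n\Big)\le CG^{k-1}.
$$
Let $x_k^i=\bar z_{H-k}^{t_0+i}-Y_k^i$ for $1\le i\le n$, so that $x_{-1}^i=0$. By Eq.~\eqref{eq:mean},
$$
x_k^{i+1}=(I-B_k^i)x_k^i+B_k^ix_{k-1}^i-\zeta_k^i .
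$$
Initially $\bar z_{H-k}^{t_0+1}=1$. Also, $Y_0^1=1+O(1/G)$, and $|Y_k^1|\le CG^{k-1}$ for $k\ge1$. So $|x_k^1|\le CG^{k-1}$ for every $k\ge0$.

Split $x_k$ into two parts by linearity. Since $\norm{I-B_k^i}\le1$, the part due to $x_k^1$ and $\zeta_k$ has norm at most $CG^{k-1}$. For the part due to $x_{k-1}$, use
$$
|(I-B)x+By|^2\le|x|^2+\ip y{By}\qquad(0\preceq B\preceq I),
$$
which follows from convexity after diagonalizing $B$. This part has squared norm at most $2G^2\max_i|x_{k-1}^i|^2$. Hence
$$
\max_i|x_k^i|\le CG^{k-1}+2G\max_i|x_{k-1}^i|,
$$
and induction gives $\max_i|x_k^i|\le C_HG^{k-1}$. At time $t_1=t_0+n$, we conclude that
$$
|\bar z_{H-k}^{t_1}|=f_k(1)G^k+O_H(G^{k-1})\qquad(0\le k<H).
$$

\emph{The resulting error.} Let $\varrho=|\bar z_1^{t_1}|$. For $G\ge C_H$, we have $\varrho\ge c_HG^{H-1}$ and $|\bar z_h^{t_1}|\le\varrho/8$ for $h\ge2$. From episode $t_1$ on, play $a_1^t=\bar z_1^{t_1}/\varrho$. One update changes each $\bar z_h$ by at most $2\eta\max_{h'}|\bar z_{h'}|$. After $i\le1/(10\eta)$ updates, each has therefore moved by at most $((1+2\eta)^i-1)\varrho\le\varrho/4$. At these times,
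$$
\ip{a_1^t}{\bar z_1^t-\bar z_2^t}\ge3\varrho/8 .
$$
Counting $i=0$, there are at least $1/(10\eta)$ such episodes. They all occur by time $N$, since Eq.~\eqref{eq:gap} gives $1/\eta\le n\le N/(4G^3)$. Eq.~\eqref{eq:mean} now gives $\E[\cE]\ge c_HG^{2H-2}/\eta$.
\end{proof}

\subsection{Necessity of 1/age weighting}
We use two consequences of Proposition~\ref{prop:three}. If $64\,\Err<m\le N/2$, then part (a) gives $\eta W(m)\ge1/(64\,\Err)$. Together with part (b), this yields
\begin{equation}\label{eq:recent}
\eta mW(m)\ge1,\qquad W(m)\ge\frac{N}{512\,\Err^2}.
\end{equation}
Next, whenever part (c) applies, multiplying its bound by that of part (b) gives
\begin{equation}\label{eq:product}
\Err\ge c_H\sqrt N\,G^{H-1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) For the upper bound, apply Theorem~\ref{thm:main} with $\kappa=1+\log N$ and $\delta=(4N)^{-2H-1}$. Then $\ell\le C_H\log N$, and $\eta=N^{-1/2}$ is allowed for large $N$. By Eq.~\eqref{eq:crude}, the failure event contributes at most $4H$ to $\E[\cE]$.

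For the lower bound, we may assume $\Err\le\sqrt N(\log N)^H$. Let
$$
G=\lfloor(\log N)^{1/4}\rfloor,\qquad i_0=\Big\lfloor\frac{\log N}{16\log G}\Big\rfloor,\qquad m_i=\lceil N^{2/3}\rceil G^{4i}\quad(0\le i\le i_0).
$$
Then $m_i\le2N^{11/12}$. For large $N$, each $m_i$ satisfies $m_iG^7\le N/4$ and Eq.~\eqref{eq:recent}. The product of the $i_0$ ratios $W(m_{i+1})/W(m_i)$ is at most $1/W(m_0)\le512(\log N)^{2H}$. One of the ratios is therefore at most
$$
1+O_H\Big(\frac{(\log\log N)^2}{\log N}\Big)\le1+G^{-3}.
$$
Eq.~\eqref{eq:gap} holds for that $m_i$, and Eq.~\eqref{eq:product} proves the bound.

\medskip\noindent
(ii) Choose $\eta_N$ with $\Err(\omega_N,\eta_N)=N^{1/2+o(1)}$. Fix $\beta\in(1/2,1)$ and let $m=\lceil N^\beta\rceil$. Monotonicity gives $\omega_N(m)\le1/m$. Suppose that $m\,\omega_N(m)\le N^{-\gamma}$ for some $\gamma>0$ and infinitely many $N$. For these $N$, let $G=\lfloor N^g\rfloor$ with $g=\min(\gamma,1-\beta)/8$.

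For large $N$, we have $mG^7\le N/4$. Eq.~\eqref{eq:recent} gives $\eta_NmW(m)\ge1$ and $W(m)\ge N^{-o(1)}$. Hence
$$
W(mG^4)-W(m)\le G^4m\,\omega_N(m)\le G^{-3}N^{-\gamma/8}\le G^{-3}W(m).
$$
Eq.~\eqref{eq:product} then gives $\Err\ge c_HN^{1/2+g}$, a contradiction. This proves Eq.~\eqref{eq:shape}.

For the converse, fix a small $\gamma>0$ and put $j'=\max(j,\sqrt N)$. If $j'\le N^{1-\gamma}$, a fixed finite grid in $(1/2,1)$ contains a $\beta$ with $j'\le N^\beta\le j'N^\gamma$. Monotonicity and Eq.~\eqref{eq:shape} give $\omega_N(j)\ge N^{-\gamma-o(1)}/j'$, uniformly in $j$. If $j>N^{1-\gamma}$, then
$$
\omega_N(j)\ge\omega_N(N)\ge C_1^{-\lceil\gamma\log_2N\rceil}\,\omega_N(\lceil N^{1-\gamma}\rceil)\ge N^{-\gamma\log_2C_1-o(1)}/j .
$$
Since $\gamma$ is arbitrary and $p_t(j)\ge\omega_N(j)$, the law is $(N^{o(1)},\lfloor\sqrt N\rfloor)$-harmonic. Theorem~\ref{thm:main}, with $\eta$ and $\delta$ as in (i), gives $\Err\le N^{1/2+o(1)}$. The matching lower bound is in (i).
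\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:others}]
(i) Proposition~\ref{prop:three}(a) gives $\Err\ge1/64$. Let $m=\lfloor64\,\Err\rfloor+1\le128\,\Err$. If $m>N/2$, the claim is immediate. Otherwise, Eq.~\eqref{eq:recent} gives
$$
\frac N{512\,\Err^2}\le W(m)=O_\alpha\big((\Err/N)^{1-\alpha}\big).
$$
Rearranging, $\Err^{3-\alpha}=\Omega(N^{2-\alpha})$.

(ii) If $\eta<N^{\gamma-1}$, use Proposition~\ref{prop:three}(a) with $m=\lfloor N/2\rfloor$. Otherwise, let $\gamma'=\min(\gamma_0,\gamma/2)$, $m=\lceil N^{1-\gamma'}\rceil$ and $G=\lfloor N^{\gamma'/8}\rfloor$. For large $N$, we have $W(m)\ge(1-\chi)/2$, $\eta mW(m)\ge1$ and $mG^7\le N/4$. Also,
$$
W(mG^4)-W(m)\le N^{-\gamma_0}+mG^4/N\le3G^{-4}\le G^{-3}W(m).
$$
Proposition~\ref{prop:three}(c) gives the claim with $g=\gamma'/4$.
\end{proof}

\end{document}
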